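# Sharp Limits Of The Lauritzen-Chen Likelihood For Nearly Markov, Nearly Uniform Binary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lauritzen-Chen likelihood writes a positive distribution as a product of closed form interaction terms. When the conditional independences of a graph hold exactly, only the clique terms remain. We ask how well a product over cliques can fit when the independences hold approximately.

We settle this question for binary distributions whose density relative to the uniform distribution lies in $[1-\eta,1+\eta]$, for fixed $\eta\in(0,1)$. Suppose the conditional mutual informations across missing edges sum to at most $\epsilon$. The worst case Kullback-Leibler divergence to the Markov random field model, over any number of variables, has order $\epsilon$ for triangle-free graphs. It has order $1/\log(1/\epsilon)$ when the clique number is bounded by any fixed $\omega\ge3$. With no bound on the clique number, it does not decrease with $\epsilon$ at all, and equals the worst case error of fitting the uniform distribution. Total variation distance has the same three regimes. The first two rates are attained by modified Lauritzen-Chen likelihoods, while the lower bounds hold for every choice of clique potentials.

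The obstacle is normalization, since a sum of clique terms always approximates the log-density with mean squared error $O(\epsilon)$. We also give two near-uniform examples on $n$ variables. One has constant divergence with $\epsilon=e^{-\Omega(n/\log n)}$. The other has divergence $\Omega(1/n)$, although every conditional odds ratio across a missing edge is within $e^{-\Omega(n)}$ of one.

## 1 INTRODUCTION

A Markov random field (MRF) has two descriptions. Its graph is chosen and interpreted through conditional independences, and it is fitted through a likelihood that is a product over cliques. For positive distributions, the Hammersley-Clifford theorem says that the descriptions agree. Shpitser (2023) showed that the terms in the Möbius expansion of Lauritzen (1996) regroup into the odds ratio functions of Chen (2007). The resulting *Lauritzen-Chen (L-C) likelihood* keeps the terms indexed by cliques, the others being equal to one.

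Data can only support an independence up to some error. It is therefore natural to ask whether a distribution that nearly satisfies the independences is nearly a product over cliques, and whether the L-C terms supply that product.

For decomposable graphs, the divergence from the model is a sum of conditional mutual informations, by the chain rule. Kato and Brandão (2019) proved a quantum analogue for chains. For graphs with no edges, the question is related to approximate modularity (Kalton and Roberts, 1983; Feige et al., 2017). For general graphs, Abbeel et al. (2005) bounded the error of an estimator based on the Möbius expansion by a sum that includes the maximum sizes of all omitted terms. There may be exponentially many such terms.

Without positivity, even exact independences do not imply factorization (Moussouris, 1974; Geiger et al., 2006). One might hope that very small probabilities are the only source of trouble. In this paper we show that they are not. We assume that *every* configuration has probability within a factor $1\pm\eta$ of uniform, and find the optimal error for binary variables, uniformly in their number. The answer changes sharply when triangles are allowed, and again when cliques of any size are allowed.

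Two earlier ideas guide the proofs. First, a third moment constraint can be met at almost no cost in entropy by placing a little mass far away (Cover and Thomas, 2006, Section 12.3). Related degeneracy occurs in exponential random graph models (Chatterjee and Diaconis, 2013). Second, a bounded function that is extremely close to a low degree polynomial is close to a function of few variables (Dinur et al., 2007).

Section 2 fixes notation, and Section 3 states the main theorem. We prove the upper bounds in Section 4 and the lower bounds in Section 5. Section 6 gives the two further examples, and Section 7 discusses what remains open.

## 2 PRELIMINARIES

Let $\mathcal G$ be an undirected graph on a set $V$ of $n$ vertices. We write $u\not\sim v$ for an unordered pair of distinct non-adjacent vertices. The clique number is the size of the largest clique. The empty set counts as a clique.

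Configurations are $x\in\{-1,1\}^V$, and $\pi$ is the uniform distribution. Unless marked otherwise, $\mathbb E$, $\Pr$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_t$ refer to $\pi$. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on their subscripts.

Every function has an expansion $g=\sum_{S\subseteq V}\hat g(S)\chi_S$, where $\chi_S(x)=\prod_{v\in S}x_v$. Put $\partial_vg=\sum_{S\ni v}\hat g(S)\chi_{S\setminus\{v\}}$. Let $\mathcal F(\mathcal G)$ be the span of the $\chi_S$ with $S$ a clique, and let $\Pi$ be the orthogonal projection onto it. The MRF model is

$$\mathcal M(\mathcal G)=\{\pi e^h:\ h\in\mathcal F(\mathcal G),\ \mathbb Ee^h=1\}.$$

Since probabilities are at most one, and by Jensen's inequality, every member satisfies

$$\max h\le n\log2<n,\qquad \mathbb Eh\le0.\tag{1}$$

Let $p=\pi e^f$ be a positive distribution. Then $4\partial_u\partial_vf$ is the log odds ratio of $X_u,X_v$ given all other variables. For a reference value $x^*$, the logarithms of the L-C terms of $p/\pi$ are

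$$\tilde\phi_S(x)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}f(x_B,x^*_{V\setminus B}).$$

Averaging over a uniform $x^*$ turns $\tilde\phi_S$ into $\hat f(S)\chi_S$, by Möbius inversion. Thus $\Pi f$ is the sum of the clique terms, averaged over reference values. We call $q\propto\pi e^{\Pi f}$ the *averaged L-C likelihood*.

We use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, and four other standard facts.

**(F1) Hypercontractivity** (Bonami, 1970; O'Donnell, 2014). If $g$ is homogeneous of degree $j$ and $1<s\le t$, then $\|g\|_t\le\big(\frac{t-1}{s-1}\big)^{j/2}\|g\|_s$. If $g$ has degree at most $j$, then $\mathbb Eg^4\le9^j\|g\|_2^4$. In the latter case, the Hölder and Paley-Zygmund inequalities give

$$\|g\|_1\ge3^{-j}\|g\|_2,\qquad\Pr(|g|\ge\|g\|_2/2)\ge9^{-j}/2.$$

**(F2) Bernstein's polynomial inequality.** A univariate polynomial $P$ of degree at most $j$ satisfies $|P'(0)|\le j\max_{[-1,1]}|P|$.

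**(F3) Bernstein's tail inequality.** Consider a sum of independent centered variables, each bounded by $B$ in absolute value, with total variance at most $\sigma^2$. Its absolute value exceeds $y$ with probability at most $2\exp\{-y^2/(2\sigma^2+2By/3)\}$.

**(F4) Polynomials and parity** (Aspnes et al., 1994). Let $P$ have degree at most $j$ on $\{0,1\}^M$, where $1\le j<M$. The sign of $P(y)$ differs from $(-1)^{|y|}$ at no fewer than $\sum_{i<(M-j)/2}\binom Mi$ points. Applying this to $\pm(P-t)$ and integrating over $t$ gives, for continuous nondecreasing $\psi:\mathbb R\to[0,1]$,

$$\Big|2^{-M}\sum_y(-1)^{|y|}\psi(P(y))\Big|\le Cj/\sqrt M.$$

## 3 APPROXIMATE INDEPENDENCE, POSITIVITY AND NORMALIZATION

We measure the failure of the pairwise Markov property by

$$\mathcal I(p)=\sum_{u\not\sim v}I(X_u;X_v\mid X_{V\setminus\{u,v\}}).$$

Because this is a sum, a small value cannot hide many small violations that add up. We measure the failure of factorization by

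$$D_{\rm KL}(p)=\inf_{q\in\mathcal M(\mathcal G)}\mathrm{KL}(p\|q),\qquad D_{\rm TV}(p)=\inf_{q\in\mathcal M(\mathcal G)}\mathrm{TV}(p,q).$$

The first quantity is the expected log-likelihood lost per observation by the best MRF.

Call $p$ *$\eta$-uniform* if $1-\eta\le p/\pi\le1+\eta$ everywhere. Let $m_\omega^{\rm KL}(\epsilon)$ be the supremum of $D_{\rm KL}(p)$ over all graphs with clique number at most $\omega$ and all $\eta$-uniform $p$ with $\mathcal I(p)\le\epsilon$. Define $m_\omega^{\rm TV}(\epsilon)$ in the same way, and let $\omega=\infty$ stand for all finite graphs. Put

$$\kappa(\eta)=\tfrac12\big[(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)\big].$$

**Theorem 1 (Approximate Hammersley-Clifford).** *Fix $\eta\in(0,1)$. For binary $\eta$-uniform distributions, the worst case errors are as follows.*

| Bound on clique number | $m_\omega^{\rm KL}(\epsilon)$ | $m_\omega^{\rm TV}(\epsilon)$ |
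|---|---|---|
| $\omega=1,2$ | $\Theta(\epsilon)$ | $\Theta(\sqrt\epsilon)$ |
| $3\le\omega<\infty$ | $\Theta\big(1/\log(1/\epsilon)\big)$ | $\Theta\big(1/\sqrt{\log(1/\epsilon)}\big)$ |
| $\omega=\infty$ | $\kappa(\eta)$ | $\eta/2$ |

*The first two rows hold as $\epsilon\to0$, with constants depending only on $\eta$ and $\omega$. The last row is exact for every $\epsilon>0$.*

To see why triangles matter, take three independent standard normal variables. The function $\exp(\theta Z_1Z_2)$ is integrable for small $\theta$. The function $\exp(\theta Z_1Z_2Z_3)$ is not integrable for any $\theta\ne0$, although for small $\theta$ it is close to one with overwhelming probability. Capping it gives a near-uniform density and alters its interactions only on a rare event. Sums of many binary variables will play the role of the $Z_i$.

The following lemma, proved in the Appendix, collects the steps that are stable for every graph.

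**Lemma 1.** *Let $p=\pi e^f$ with $|f|\le b$.*

*(a) $\|f-\Pi f\|_2^2\le\sum_{u\not\sim v}\|\partial_u\partial_vf\|_2^2\le2e^{9b}\,\mathcal I(p)$.*

*(b) If $q\propto\pi e^g$ and $\Delta=g-f$, then*
$$\mathrm{KL}(p\|q)\le e^b\,\mathbb E[e^\Delta-1-\Delta]\le e^{b+\|\Delta\|_\infty}\|\Delta\|_2^2.$$

*(c) If $A,B,S$ partition $V$, then $I(X_A;X_B\mid X_S)\le e^{5b}\sum_{u\in A,v\in B}\|\partial_u\partial_vf\|_2^2$.*

*(d) If $f$ agrees with a member of $\mathcal F(\mathcal G)$ outside a set of probability $\tau$, then $\mathcal I(p)\le C_bn^2\tau$.*

Two sets separated by $S$ can be enlarged to a partition of $V\setminus S$ with no edges between its sides. Hence (a) and (c) show that every independence in the *global* Markov property holds up to conditional mutual information $C_b\mathcal I(p)$. Part (a) also shows that the averaged L-C terms approximate $f$ in mean square. The losses in Theorem 1 arise only when the approximation has to be a distribution.

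## 4 LIKELIHOOD APPROXIMATIONS

In this section $p=\pi e^f$ is any binary distribution with $|f|\le b$, and $F=\Pi f$. An $\eta$-uniform distribution qualifies with $b=-\log(1-\eta)$.

**Theorem 2 (Triangle-free graphs).** *If $\mathcal G$ has no triangles and $\mathcal I(p)\le c_b$, then the averaged L-C likelihood $q$ satisfies $\mathrm{KL}(p\|q)\le C_b\,\mathcal I(p)$.*

*Proof:* Let $\delta=\|F-f\|_2$. We may assume $\delta>0$. Write $\delta=32^{-L}$ and $A=16(b+1)$. By Lemma 1(a), we may choose $c_b$ so that $L\ge2eA$.

The polynomial $F$ has degree at most two. Its constant part is $\mathbb EF$ and its linear part is $(F(x)-F(-x))/2$. Both have $L$-norm at most $\|F\|_L$. Its quadratic part is $(F(x)+F(-x))/2-\mathbb EF$, with $L$-norm at most $2\|F\|_L$. Applying (F1) to each part gives

$$\|F\|_t\le8(t/L)\|F\|_L\qquad(t\ge L).$$

Since $\Pr(|F|>b+1)\le\delta^2$, the Cauchy-Schwarz inequality yields

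$$\|F\|_L\le b+1+\delta^{1/L}\|F\|_{2L}\le b+1+\tfrac12\|F\|_L.$$

Therefore $\|F\|_t\le At/L$ for $t\ge L$. Markov's inequality with $t=Ly/(eA)$ gives

$$\Pr(|F|>y)\le e^{-Ly/(eA)}\qquad(y\ge eA).$$

Put $B=7eA$. Integrating this tail, and using $L/(eA)\ge2$, we obtain

$$\mathbb E\big[e^{|F|};\,|F|>B\big]\le2e^Be^{-7L}\le2e^B\delta^2.$$

Let $\Delta=F-f$. Where $|F|\le B$ we have $e^\Delta-1-\Delta\le e^{B+b}\Delta^2$. Elsewhere we have $e^\Delta-1-\Delta\le e^{b+|F|}$. Lemma 1(b) gives $\mathrm{KL}(p\|q)\le C_b\delta^2$, and Lemma 1(a) finishes the proof. $\square$

With triangles, the optimal rate is attained by discarding most of the clique terms. The next proof uses random restrictions, as do Dinur et al. (2007). We give it in full because the number of retained variables must be at most logarithmic in $1/\epsilon$.

**Theorem 3 (Bounded clique number).** *Suppose $\mathcal G$ has clique number at most $\omega$ and $\mathcal I(p)\le\epsilon$, where $0<\epsilon\le c_b$. There is a set $J$ of at most $\log(1/\epsilon)$ vertices such that the normalized product $q$ of the averaged L-C terms for cliques inside $J$ satisfies*

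$$\mathrm{KL}(p\|q)\le\frac{C_b\,\omega^2\,36^\omega}{\log(1/\epsilon)}.$$

*Proof:* Put $\delta^2=2e^{9b}\epsilon$ and $L=\lfloor\log(1/\delta^2)\rfloor$. Then $\|F-f\|_2\le\delta$ and $e^L\delta^2\le1$. For small $c_b$ we have $\frac12\log(1/\epsilon)\le L\le\log(1/\epsilon)$. Let $a_v=\|\partial_vF\|_2$ and $K=\omega6^\omega(b+1)$. We first show that

$$\sum_vt_va_v\le K\quad\text{whenever }t\in[0,1]^V\text{ and }\sum_vt_v^2\le L.\tag{2}$$

Fix $S\subseteq V$. For $v\in S$, let $F_v^S=\mathbb E[\partial_vF\mid x_{V\setminus S}]$. For $\rho\in[-1,1]$, define

$$w_\rho(x)=\prod_{v\in S}\big(1+\rho\,t_v\,x_v\operatorname{sign}F_v^S\big).$$

This is a probability density with $\mathbb Ew_\rho^2\le\prod_v(1+t_v^2)\le e^L$. Hence $P(\rho)=\langle w_\rho,F\rangle$ satisfies $|P(\rho)|\le b+e^{L/2}\delta\le b+1$. Since $P$ has degree at most $\omega$, (F2) gives

$$\sum_{v\in S}t_v\|F_v^S\|_1=P'(0)\le\omega(b+1).\tag{3}$$

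We have $\|F_v^S\|_2\le a_v$, so (F1) gives $\|F_v^S\|_1\ge3^{-\omega}\|F_v^S\|_2^2/a_v$ when $a_v>0$. Now choose $S$ uniformly at random. A clique containing $v$ meets $S$ in exactly $\{v\}$ with probability at least $2^{-\omega}$. The average of $1\{v\in S\}\|F_v^S\|_2^2$ is therefore at least $2^{-\omega}a_v^2$. Averaging (3) proves (2).

Let $J$ consist of the $\min(L,n)$ vertices with the largest $a_v$, and put $\sigma^2=\sum_{v\notin J}a_v^2$. Taking $t=1_J$ in (2) shows that $a_v\le K/L$ outside $J$. If $\sigma>K/\sqrt L$, then $t_v=1\{v\notin J\}\sqrt L\,a_v/\sigma$ is admissible in (2) and contradicts it. Thus $\sigma\le K/\sqrt L$.

The sum of the retained terms is $g=\mathbb E[F\mid x_J]$, and $\|g-F\|_2\le\sigma$. The function $g-\mathbb E[f\mid x_J]$ depends on at most $L$ variables and has 2-norm at most $\delta$. It is therefore bounded by $2^{L/2}\delta\le1$. We conclude that

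$$\|g-f\|_\infty\le2b+1,\qquad\|g-f\|_2\le\sigma+\delta\le2K/\sqrt L.$$

Lemma 1(b) gives the result. $\square$

## 5 LOWER BOUNDS FOR CLIQUE LIKELIHOODS

Let $\beta=\frac12\log(1+\eta)$, and let $[t]_a$ denote $t$ clipped to $[-a,a]$. If $|g|\le\beta$, then $p\propto\pi e^g$ is $\eta$-uniform and $p\ge\pi/2$.

**Theorem 4 (Clique number three).** *For fixed $\eta\in(0,1)$ and every large integer $L$, there are a graph with clique number three on $n=3L^{10}$ vertices and an $\eta$-uniform $p$ such that*

$$\mathcal I(p)\le e^{-L/4},\qquad D_{\rm TV}(p)\ge c_\eta/\sqrt L.$$

*Proof:* Let $\mathcal G$ be the disjoint union of $L^4$ complete tripartite graphs with parts of size $s=L^6$. Let $\ell_{ij}$ be the sum of the variables in part $j$ of component $i$, divided by $\sqrt s$. Put

$$\theta=\frac\beta{\sqrt L},\qquad F=\frac\theta{L^2}\sum_i\ell_{i1}\ell_{i2}\ell_{i3},\qquad f=[F]_\beta-z,$$

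where $z\in[-\beta,\beta]$ normalizes $p=\pi e^f$. Then $F\in\mathcal F(\mathcal G)$, $\mathbb EF=0$ and $\|F\|_2=\theta$.

By Hoeffding's inequality, $\Pr(|\ell_{ij}|>\sqrt L)\le2e^{-L/2}$. Replace a summand of $F$ by zero when this event occurs for one of its factors. The modified summands are independent, centered and bounded by $\beta/L$, with total variance at most $\beta^2/L$. By (F3),

$$\tau:=\Pr(|F|>\beta)\le6L^4e^{-L/2}+2e^{-3L/8}.$$

Lemma 1(d) gives $\mathcal I(p)\le e^{-L/4}$ for large $L$.

Let $q=\pi e^h\in\mathcal M(\mathcal G)$, and put $H=h-F+z$. We claim that $\|H\|_2\ge\theta/2$. Otherwise $\mathbb Eh\ge-1$ and $\langle h,F\rangle\ge\theta^2/2$.

Define a distribution $\mu$ as follows. In each component, choose three signs uniformly subject to their product being one, and give every variable in part $j$ the $j$th sign. Under $\mu$, the mean of $\chi_S$ is zero for vertices and edges, and one for triangles. Consequently,

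$$\mathbb E_\mu h=\mathbb Eh+\frac{L^2s^{3/2}}\theta\langle h,F\rangle\ge-1+\frac\beta2L^{21/2}.$$

For large $L$ this exceeds $n$, contradicting (1). The claim follows.

Since $H$ has degree at most three, (F1) shows that $|h-f|\ge\theta/4$ with probability at least $9^{-3}/2-\tau$. On that event $|e^h-e^f|\ge\theta/16$. Hence $\mathrm{TV}(p,q)\ge c\theta$. $\square$

Here $n$ is only polynomial in $L$. Thus no inequality $D_{\rm TV}\le Cn^A\mathcal I^a$ with fixed $A,a>0$ holds for $\eta$-uniform distributions, even at clique number three.

For large cliques, (F1) loses a factor exponential in $\omega$. The difficulty is that a good approximation in total variation may have a very negative log-density on a small set. The next lemma, proved in the Appendix, deals with this possibility.

**Lemma 2.** *Let $\mathcal G$ be complete $k$-partite, and let $U\in\mathcal F(\mathcal G)$ be nonnegative. Draw $x$ from $\pi$. Independently, include each vertex in a set $Q$ with probability $\rho$, where $1/\rho$ is an integer. With probability at least $1-k\rho$, every $x'$ that agrees with $x$ outside $Q$ satisfies $U(x')\le4^kU(x)$.*

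**Theorem 5 (Unbounded clique number).** *For every $\eta\in(0,1)$, $\epsilon>0$ and $\gamma\in(0,1/4)$, there are a complete multipartite graph and an $\eta$-uniform $p$ such that*

$$\mathcal I(p)\le\epsilon,\qquad D_{\rm TV}(p)\ge\eta/2-C\gamma.$$

*Proof:* Put $M=\lceil\gamma^{-2}\rceil$ and $\lambda=\gamma/M$. The graph will have $k$ equal parts. We fix $k$ below and then let $n\to\infty$. All $o(1)$ terms are uniform over $\mathcal M(\mathcal G)$.

*The distribution.* Convolve the square wave $(-1)^{\lfloor t\rfloor}$ with a smooth even probability density supported on $[-\gamma,\gamma]$. The result $w$ is smooth, periodic, odd and bounded by one. Put

$$m=\lceil\lambda\sqrt n\rceil,\qquad Z=\frac1{2m}\sum_vx_v,\qquad p=\pi\,(1+\eta\,w(Z)).$$

This is a distribution because $w$ is odd. The function $f=\log(p/\pi)$ satisfies $|\partial_u\partial_vf|\le C_{\eta,\gamma}/m^2$. There are at most $n^2/(2k)$ missing edges, so Lemma 1(c) gives $\mathcal I(p)\le C_{\eta,\gamma}/(\lambda^4k)$. Fix $k$ so that this is at most $\epsilon$.

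Let $\sigma=(-1)^{\lfloor Z\rfloor}$. The variable $Z$ is asymptotically normal with standard deviation $1/(2\lambda)\ge1$. Hence $\mathbb E|w(Z)-\sigma|\le C\gamma+o(1)$.

*Reduction to a correlation bound.* Let $q=\pi e^h\in\mathcal M(\mathcal G)$, and define

$$\psi(t)=\tfrac12\big[\min(1+\eta,e^t)-\min(1-\eta,e^t)\big].$$

This function is nondecreasing and 1-Lipschitz, with values in $[0,1]$. For either value of $\sigma$,

$$\min(1+\eta\sigma,e^h)\le\tfrac12(e^h+1-\eta)+\sigma\psi(h).$$

Since $1-\mathrm{TV}(p,q)=\sum_x\min(p(x),q(x))$, it follows that

$$\mathrm{TV}(p,q)\ge\eta/2-\mathbb E[\sigma\psi(h)]-C\gamma-o(1).\tag{4}$$

We will construct random cubes on which $\sigma$ is parity and $\psi(h)$ is nearly a monotone function of a quartic.

*The random cubes.* Fix $\rho\le\gamma/k$ with $1/\rho$ an integer, and draw $x,Q$ as in Lemma 2. Let $K=\lfloor\rho n/(4m)\rfloor$, so that $K$ has order $\sqrt n$. With probability $1-o(1)$, the set $\{v\in Q:x_v=-1\}$ has at least $Km$ elements. In that case, choose disjoint $m$-subsets $S_1,\dots,S_K$ of it uniformly. Otherwise take them all empty.

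For $y\in\{0,1\}^K$, obtain $x^y$ from $x$ by flipping the sets $S_i$ with $y_i=1$. When these sets are nonempty,

$$\sigma(x^y)=\sigma(x)(-1)^{|y|}.\tag{5}$$

Identify $\{0,1\}^M$ with the vectors supported on the first $M$ coordinates. For each such $y$, the law of $x^y$ is invariant under all permutations of $V$. Outside an event of probability $o(1)$, its number of positive coordinates is a $\mathrm{Binomial}(n,1/2)$ variable shifted by $m|y|$. That binomial law is unimodal with largest atom at most $n^{-1/2}$. Thus the law of $x^y$ is within $M\lambda+o(1)=\gamma+o(1)$ of $\pi$ in total variation.

*The model on these cubes.* By (1), $U=n-h$ is positive. Expand

$$\frac{U(x^y)}{U(x)}=\sum_{A\subseteq\{1,\dots,K\}}d_A\prod_{i\in A}y_i,$$

and call this multilinear polynomial $P(y)$. It has degree at most $k$, and $d_\emptyset=1$.

Condition on a pair $(x,Q)$ for which the bound in Lemma 2 holds and the $S_i$ are nonempty. Then $0\le P\le4^k$ on $\{0,1\}^K$, and hence on $[0,1]^K$. The homogeneous part of degree $j$, evaluated at $y$, is the coefficient of $t^j$ in $P(ty)$. By equivalence of norms on univariate polynomials of degree at most $k$, it is bounded by $C_k$. Its Fourier coefficients of order $j$ are $\pm2^{-j}d_A$. Parseval's identity gives

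$$\sum_{|A|=j}d_A^2\le C_k.$$

The sets $S_i$ are conditionally exchangeable. So the conditional mean of $d_A^2$ is at most $C_k/\binom K{|A|}$, which is $O(n^{-|A|/2})$ for $|A|\le M$. We now apply Markov's inequality and remove the conditioning. With probability at least $1-\gamma-o(1)$, equation (5) holds and

$$|d_A|\le n^{-0.22|A|}\quad\text{for all nonempty }A\subseteq\{1,\dots,M\}.$$

On this event there are two cases.

- If $U(x)>2n$, then $U(x^y)=(1+o(1))U(x)$ on $\{0,1\}^M$. Thus $h(x^y)\le-n/2$ and $\psi(h(x^y))=0$ throughout the cube.
- If $U(x)\le2n$, the terms with $|A|\ge5$ contribute $O(n^{-0.1})$ to $U(x^y)$. Thus $h(x^y)$ is uniformly within $o(1)$ of a polynomial of degree at most four on $\{0,1\}^M$.

In both cases, (5) and (F4) bound the average of $\sigma(x^y)\psi(h(x^y))$ over $\{0,1\}^M$ by $C/\sqrt M+o(1)$. Each $x^y$ is within $\gamma+o(1)$ of uniform, so $\mathbb E[\sigma\psi(h)]\le C\gamma+o(1)$. Substituting in (4) proves the theorem. $\square$

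*Proof of Theorem 1:* Theorems 2 and 3 and Pinsker's inequality give the upper bounds in the first two rows.

For the first lower bound, take two non-adjacent vertices and $p=\pi(1+tx_1x_2)$ with $t=\sqrt\epsilon\le\eta$. Then $\mathcal I(p)=\kappa(t)\le\epsilon$. A product distribution at total variation distance $d$ has both means at most $2d$ in absolute value. Hence $t\le2d+4d^2\le6d$. For the second lower bound, use Theorem 4 with $L=\lceil4\log(1/\epsilon)\rceil$. Pinsker's inequality transfers both bounds to KL divergence.

Every model contains $\pi$. An $\eta$-uniform $p$ has $\mathrm{TV}(p,\pi)\le\eta/2$ and, by convexity of $t\log t$, $\mathrm{KL}(p\|\pi)\le\kappa(\eta)$. Theorem 5 matches the first bound, and Proposition 1 below matches the second. $\square$

## 6 EXAMPLES

The graphs in Theorem 5 are very large. For KL divergence, complete breakdown already occurs with $O(\log(1/\epsilon)\log\log(1/\epsilon))$ variables, in an explicit example.

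**Proposition 1.** *Let $\eta\in(0,1)$, let $k,R$ be positive integers, and let $\mathcal G$ be complete multipartite with $kR$ parts of size four, so that $n=4kR$. There is an $\eta$-uniform $p$ with*

$$\mathcal I(p)\le C_\eta n^2R\,2^{-k},\qquad D_{\rm KL}(p)\ge(1-R2^{-k})\,\kappa(\eta)-n2^{-R}.$$

*For $R=\lceil2\log_2k\rceil$ and $k\to\infty$, this gives $\mathcal I(p)\le e^{-\Omega(n/\log n)}$ and $D_{\rm KL}(p)\to\kappa(\eta)$.*

*Proof:* To a part with variables $x_1,\dots,x_4$, assign the matrix

$$A=\frac12\begin{pmatrix}x_1+x_2&x_1-x_2\\x_3+x_4&x_3-x_4\end{pmatrix}.$$

This is the sum and difference device of Deutsch's algorithm (Deutsch, 1985). The rows are independent and uniform on $\{\pm e_1,\pm e_2\}$. Eight of the sixteen matrices are invertible, and they form the group $\Gamma$ of signed permutation matrices. Both under $\pi$ and under the uniform law on $\Gamma$, the entries are centered and uncorrelated, with variance $1/2$. So these two laws agree on polynomials of degree at most two.

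Arrange the parts in $R$ chains of length $k$, and put

$$T_i=\operatorname{tr}(A_{i1}\cdots A_{ik}),\qquad F=\prod_{i=1}^RT_i\in\mathcal F(\mathcal G).$$

The sixteen matrices are closed under multiplication, and each singular one has trace $\pm1$. Let $B_i$ be the event that all matrices in chain $i$ are invertible. Then $\Pr(B_i)=2^{-k}$, and $T_i=\pm1$ outside $B_i$. Define

$$g=\prod_{i=1}^RT_i\,(1-1_{B_i}),\qquad p=\pi\,(1+\eta g).$$

Negating one part negates $g$, so $p$ is a distribution. Outside an event of probability at most $R2^{-k}$, we have $g=F=\pm1$, and $\log(p/\pi)$ is an affine function of $F$. Lemma 1(d) gives the bound on $\mathcal I(p)$. We also have $\mathrm{KL}(p\|\pi)\ge(1-R2^{-k})\kappa(\eta)$.

Let $\pi e^h\in\mathcal M(\mathcal G)$, and let $\nu$ be $\pi$ conditioned on all the events $B_i$. The function $T_ih$ has degree at most two in each part. Therefore $\mathbb E[1_{B_i}T_ih]=2^{-k}\mathbb E[T_ih]$, even with the other chains held fixed. Applying this chain by chain, and then comparing $\pi$ with $\nu$, gives

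$$\langle g,h\rangle=(1-2^{-k})^R\,\mathbb E[Fh]=(1-2^{-k})^R\,\mathbb E_\nu[Fh].$$

Under $\nu$, the product along each chain is uniform on $\Gamma$. Its trace is $\pm2$ at the two matrices $\pm I$, and zero at the other six. So $F=\pm2^R$ with probability $4^{-R}/2$ each, and $F=0$ otherwise.

Let $\mu_\pm$ be $\nu$ conditioned on $F=\pm2^R$. The mixture $(\mu_++\mu_-)/2$ is invariant under negating any one part. Thus every nonconstant clique monomial has mean zero under it, and $\mathbb E_{\mu_+}h+\mathbb E_{\mu_-}h=2\mathbb Eh$. Consequently,

$$\mathbb E_\nu[Fh]=2^{-R}(\mathbb E_{\mu_+}h-\mathbb Eh).$$

With $\alpha=\eta(1-2^{-k})^R2^{-R}$, we conclude from (1) that

$$\mathbb E_ph=(1-\alpha)\,\mathbb Eh+\alpha\,\mathbb E_{\mu_+}h\le n2^{-R}.$$

Since $\mathrm{KL}(p\|\pi e^h)=\mathrm{KL}(p\|\pi)-\mathbb E_ph$, the result follows. $\square$

In this example, $p$ has exactly the same clique marginals as $(1-\alpha)\pi+\alpha\mu_+$, which is within $\alpha$ of uniform in total variation. The clique marginals are sufficient statistics, so the likelihood cannot tell the two distributions apart.

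Mutual information averages over configurations. The L-C likelihood suggests a stricter requirement: that each odds ratio across a missing edge be close to one at *every* configuration. The next result, proved in the Appendix, shows that this does not restore stability with polynomial constants.

**Proposition 2.** *Fix $\eta\in(0,1)$. For every large $k$, let $\mathcal G$ be complete $k$-partite with parts of size six, so that $n=6k$. There is an $\eta$-uniform $p=\pi e^f$ such that*

$$\max_{u\not\sim v}\|\partial_u\partial_vf\|_\infty\le e^{-cn},\qquad D_{\rm KL}(p)\ge c_\eta/n.$$

The order of the exponent is optimal. If the left side is at most $\delta$, then so is every non-clique coefficient of $f$. Hence $\|f-\Pi f\|_\infty\le2^n\delta$ and $D_{\rm KL}(p)\le2^{n+1}\delta$.

## 7 DISCUSSION

For binary near-uniform distributions, we have determined how far the Hammersley-Clifford theorem extends to approximate independence. The averaged L-C likelihood has the optimal worst case rate on triangle-free graphs. At any fixed bound $\omega\ge3$ on the clique number, the optimal rate is logarithmic. It is attained by keeping the terms on logarithmically many variables, and no other choice of potentials improves it. Without a bound on clique size, no nontrivial guarantee independent of the number of variables exists.

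Shpitser (2023) identified the normalizing constant as a computational difficulty for the L-C likelihood. Our results show that under misspecification it is also a statistical one. A sum of clique terms can match the log-density on almost all configurations, while every such sum is too large somewhere else to be normalized. Passing from approximate independence to a fitted clique likelihood therefore needs assumptions beyond positivity, even in its strong form.

Several questions remain. Our upper bounds use binary variables and two-sided density bounds, and do not cover continuous state spaces. We have not determined the best dependence on $\omega$ in Theorem 3. Proposition 1 concerns KL divergence, and we do not know whether so few variables can give constant total variation error. Finally, we do not know whether the bound $c_\eta/n$ in Proposition 2 can be raised to a constant.

## References

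Abbeel, P., Koller, D. and Ng, A. Y. (2005). Learning factor graphs in polynomial time and sample complexity. In *Proceedings of UAI*. arXiv:1207.1366.

Aspnes, J., Beigel, R., Furst, M. and Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica*, 14:135–148.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20:335–402.

Chatterjee, S. and Diaconis, P. (2013). Estimating and understanding exponential random graph models. *Annals of Statistics*, 41:2428–2461.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics*, 63:413–421.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*. Wiley, second edition.

Deutsch, D. (1985). Quantum theory, the Church-Turing principle and the universal quantum computer. *Proceedings of the Royal Society A*, 400:97–117.

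Dinur, I., Friedgut, E., Kindler, G. and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel Journal of Mathematics*, 160:389–412.

Feige, U., Feldman, M. and Talgam-Cohen, I. (2017). Approximate modularity revisited. In *Proceedings of STOC*. arXiv:1612.02034.

Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics*, 34:1463–1492.

Kalton, N. J. and Roberts, J. W. (1983). Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the American Mathematical Society*, 278:803–816.

Kato, K. and Brandão, F. G. S. L. (2019). Quantum approximate Markov chains are thermal. *Communications in Mathematical Physics*, 370:117–149.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Moussouris, J. (1974). Gibbs and Markov random systems with constraints. *Journal of Statistical Physics*, 10:11–33.

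O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Shpitser, I. (2023). The Lauritzen-Chen likelihood for graphical models. In *Proceedings of AISTATS*. arXiv:2207.13794.

## A PROOFS

### Proof of Lemma 1

(a) Every non-clique contains a missing edge, so Parseval's identity gives the first inequality.

For the second, fix all variables except $u,v$. The conditional $2\times2$ table has entries at least $e^{-2b}/4$, and log odds ratio $4\partial_u\partial_vf$. Its determinant $d$ therefore satisfies $|d|\ge e^{-4b}|\partial_u\partial_vf|/4$. The table is at total variation distance $2|d|$ from the product of its margins. By Pinsker's inequality, its mutual information is at least $e^{-8b}(\partial_u\partial_vf)^2/2$. Average using $p\ge e^{-b}\pi$, and sum over missing edges.

(b) We have

$$\mathrm{KL}(p\|q)=\log\mathbb E_pe^\Delta-\mathbb E_p\Delta\le\mathbb E_p[e^\Delta-1-\Delta].$$

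Now use $p\le e^b\pi$ and $0\le e^t-1-t\le e^{|t|}t^2$.

(c) Let $E_A$ and $E_B$ average over the indicated coordinates, and put $g=E_Af+E_Bf-E_AE_Bf$. Under $q\propto\pi e^g$, the variables $X_A$ and $X_B$ are independent given $X_S$. Hence $I(X_A;X_B\mid X_S)\le\mathrm{KL}(p\|q)$. We have $|f-g|\le4b$, and $f-g$ consists of the Fourier terms of $f$ that meet both $A$ and $B$. Apply (b) and Parseval's identity.

(d) For $u\not\sim v$, the function $\partial_u\partial_vf$ is bounded by $b$. It vanishes on every $u,v$ square whose four corners avoid the exceptional set. Thus $\|\partial_u\partial_vf\|_2^2\le4b^2\tau$. Apply (c) to each missing edge. $\square$

### Proof of Lemma 2

Let $U_j$ be $U$ averaged over the coordinates of $Q$ in the first $j$ parts, with $U_0=U$. Condition on $x$ and $Q$ outside part $j$. As a function of part $j$, $U_{j-1}$ is nonnegative and affine. It can therefore be written as

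$$a_0+\sum_va_v\xi_v,\qquad a_0,a_v\ge0,\quad\xi_v=(1\pm x_v)/2.$$

The coefficients and signs are determined by the conditioning. With $W=\{v\in Q:\xi_v=0\}$, we have

$$U_j(x)\le U_{j-1}(x)+\sum_{v\in W}a_v.$$

Assign each vertex with $\xi_v=1$ independently and uniformly to one of $1/\rho$ classes. These classes and $W$ are disjoint. Each vertex falls in any given one of them with probability $\rho/2$, so they are exchangeable.

The probability that $W$ has strictly the largest total weight is thus at most $\rho$. Otherwise its weight is at most that of another class, which is at most $U_{j-1}(x)$. Hence $U_j(x)\le2U_{j-1}(x)$ with probability at least $1-\rho$. A union bound gives $U_k(x)\le2^kU(x)$ with probability at least $1-k\rho$.

A nonnegative affine function on a cube is at most twice its mean. Applying this in each part gives $U(x')\le2^kU_k(x)$ for all $x'$ that agree with $x$ outside $Q$. $\square$

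### Proof of Proposition 2

Let $\ell_j$ be the sum of the variables in part $j$, divided by $\sqrt6$. Put $\varphi=\prod_j\ell_j$ and $\zeta=[\varphi]_{2^k}$. Then $\mathbb E\varphi^2=1$ and $\mathbb E\varphi^4\le3^k$, so

$$\|\zeta-\varphi\|_2^2\le(3/4)^k.$$

The function $\zeta$ is symmetric within each part, and changes sign when one part is negated. It follows that $\Pi\zeta=a\varphi$, where $a=\langle\zeta,\varphi\rangle\in[1/2,1]$ for large $k$.

Let $N=5^k$, and draw $z_1,\dots,z_N$ independently from $\pi$. With products of configurations taken coordinatewise, define

$$g(x)=N^{-1/2}\sum_{i=1}^N\zeta(z_ix).$$

*Uniform bounds.* For fixed $x$, the variables $\zeta(z_ix)$ are independent, centered and bounded by $2^k$, with variance at most one. For $u\not\sim v$, their mixed differences in $x_u,x_v$ are also centered and bounded by $2^k$. These differences have variance at most $(3/4)^k$, because $\partial_u\partial_v\varphi=0$.

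Apply (F3) with failure probability $2e^{-n}$, and take a union bound over all configurations and missing edges. With probability tending to one,

$$\|g\|_\infty\le2\sqrt n,\qquad\max_{u\not\sim v}\|\partial_u\partial_vg\|_\infty\le\sqrt{2n}\,(3/4)^{k/2}+n(4/5)^{k/2}.$$

The inner products $\langle\varphi(z_i\,\cdot),\varphi(z_j\,\cdot)\rangle$ for $i<j$ are centered and uncorrelated, with variance $6^{-k}$. Thus $\|\Pi g\|_2^2/a^2$ has mean one and variance at most $2\cdot6^{-k}$. In particular, $\|g\|_2\ge1/3$ with probability tending to one. Fix points $z_i$ for which all these bounds hold.

*Correlation with the model.* Let $q=\pi e^h\in\mathcal M(\mathcal G)$. For any configuration $z$, summing over maximal cliques $S$ gives

$$\langle\zeta(z\,\cdot),h\rangle=a6^{-k/2}\sum_S\hat h(S)\chi_S(z).$$

The sum equals the average of $h-\mathbb Eh$ over the points obtained from $z$ by negating an even number of parts. By (1), it is at most $n-\mathbb Eh$. Hence

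$$\langle g,h\rangle\le(5/6)^{k/2}(n-\mathbb Eh).\tag{6}$$

*The distribution.* Put $\theta=\beta/(2\sqrt n)$ and $p=\pi e^f\propto\pi e^{\theta g}$. This distribution is $\eta$-uniform and satisfies the claimed bound on mixed differences.

Let $D=\mathrm{KL}(p\|q)$ and $\Delta=h-f$. We may assume $D\le1$. Since $\mathbb E_pe^\Delta=1$, we have $D=\mathbb E_p[e^\Delta-1-\Delta]$. Using $p\ge\pi/2$ and $e^t-1-t\ge\min(t^2,|t|)/3$, we obtain

$$\mathbb E\min(\Delta^2,|\Delta|)\le6D.$$

In particular $\mathbb E|\Delta|\le7$, so $\mathbb Eh\ge-8$. For large $k$, the right side of (6) is then at most $\theta\|g\|_2^2/2$.

Since $\mathbb Eg=0$, we have $\langle g,f\rangle=\theta\|g\|_2^2$. Splitting according to whether $|\Delta|\le1$ gives

$$\tfrac12\theta\|g\|_2^2\le|\langle g,\Delta\rangle|\le\|g\|_2\sqrt{6D}+12\sqrt n\,D.$$

Thus either $\sqrt{6D}\ge\theta/12$ or $12\sqrt n\,D\ge\theta/36$. In both cases $D\ge c_\eta/n$. $\square$
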